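\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite,url}

\def\scr#1{{\cal #1}}
\newcommand{\bbb}{\mathbb}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\gap}{\vspace{.05in}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\def\qed{ \rule{.08in}{.08in}}

\title{\LARGE \bf Dense Consensus Topologies Beyond the Ramanujan Bound\\
with Prescribed Numbers of Vertices and Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how close the algebraic connectivity of a graph with $n$ vertices and $m$ edges can be to $k=\lfloor 2m/n\rfloor$. The Ramanujan bound leaves a loss of order $\sqrt k$. For every pair $(n,m)$ with $k\ge n^{3/4}$, and hence at every fixed positive edge density, we construct a graph with loss $O(k^{1/2-c/\log\log n})$. For every pair with $n^{3/4}\le k\le n^{4/5-\varepsilon}$, we reduce the loss to $O(k^{1/3})$, which is optimal among all graphs. A loss of $o(\sqrt k)$ is possible exactly when $k/n^{2/3}\to\infty$. All the constructed graphs have minimal Laplacian energy and maximum vertex and edge connectivity.
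\end{abstract}

\section{Introduction}

In a consensus process, a group of agents agrees on a common value by exchanging information along the edges of a simple graph $\bbb G$. The standard continuous-time model is $\dot x=-L(\bbb G)x$, where the Laplacian matrix $L(\bbb G)$ is the diagonal matrix of degrees minus the adjacency matrix $A(\bbb G)$. Disagreement decays at a rate given by the second smallest Laplacian eigenvalue $a(\bbb G)$, the algebraic connectivity \cite{Fiedler,OM}. Resilience to failures is measured by the vertex connectivity $v(\bbb G)$ and the edge connectivity $e(\bbb G)$.

Throughout, $n$ and $m$ are the numbers of vertices and edges, $n\le m\le\binom n2$, and
\[ k=\lfloor 2m/n\rfloor,\qquad p=k/n. \]
Every non-complete graph satisfies $a(\bbb G)\le v(\bbb G)\le e(\bbb G)\le k$ \cite{Fiedler}. This leads to the following design question:
{\em With $n$ and $m$ both prescribed, how small can the loss $k-a(\bbb G)$ be?}
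Exact optimizers are known in special cases, e.g., \cite{Ogiwara,CJKR}, and a recent numerical approach is given in \cite{ZGL}.

Lu and Liu \cite{LuLiu} approached the question through the Laplacian energy, the sum of the squared Laplacian eigenvalues. They proved that it is minimal for given $n$ and $m$ exactly when every degree is $k$ or $k+1$.

\gap
\begin{definition}
A graph with $n$ vertices and $m$ edges is {\em admissible} if it has minimal Laplacian energy and $v(\bbb G)=e(\bbb G)=k$. The least value of $k-a(\bbb G)$ over admissible graphs is denoted by $\Delta(n,m)$.
\end{definition}
\gap

Admissible graphs always exist \cite[Theorems 3 and 4]{LuLiu}; see also \cite{Harary}. The speed guarantee of \cite[Corollary 3]{LuLiu} is $\Delta(n,m)\le 2\sqrt{k-1}$, the Ramanujan bound, under the condition $k\ge n+1-\sqrt{2n-3}$.

For a regular graph, the loss is the second largest adjacency eigenvalue, about which much more is known. The Ramanujan bound is attained by multigraphs of every even order \cite{MSS}, and by simple graphs of every fixed degree and large even order \cite{HMY,OpenAI}. Cohen and Maor \cite{CM} improve it by a lower-order term. Dense random regular graphs with $k\le n/2$ also have loss of order $\sqrt k$ \cite{TY,He}.

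The known lower bounds leave room for a smaller order. For $k$-regular graphs with $k\le(\frac12-\varepsilon)n$, the work of Balla \cite{Balla}, Ihringer \cite{Ihringer}, and R\"aty, Sudakov and Tomon \cite{RST} gives a loss of order at least
\begin{equation}\label{eq:Phi}
\Phi(n,k)=\begin{cases}\sqrt k, & k\le n^{2/3},\\ n/k, & n^{2/3}\le k\le n^{3/4},\\ k^{1/3}, & k\ge n^{3/4}.\end{cases}
\end{equation}
Higher densities are treated in \cite{Zhang}. Balla, R\"aty, Sudakov and Tomon \cite{BRST} conjecture that \eqref{eq:Phi} is tight for every degree up to $(\frac12-\varepsilon)n$. Above $n^{2/3}$, their evidence consists of special families with $k=\Theta(n^{3/4})$ or $k=\Theta(n)$, and of graphs with degrees $(1+o(1))k$ in the middle range. Such examples do not answer the design question, because changing the degree by a constant factor with random edges brings back a loss of order $\sqrt k$. The difficulty is to reach an arbitrary density.

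In this paper, we first give a procedure that turns a suitable weight matrix into a minimal Laplacian energy graph with exactly $m$ edges (cf. Section \ref{sec:energy}), and show that its output is admissible (cf. Section \ref{sec:resilience}). We then build weight matrices of arbitrary density (cf. Section \ref{sec:fast}). They give $\Delta(n,m)=O(k^{1/2-c/\log\log n})$ for all $k\ge n^{3/4}$ and $\Delta(n,m)=O(\Phi(n,k))$ for all $k\le n^{4/5-\varepsilon}$. To our knowledge, the former is the first $o(\sqrt k)$ bound valid at every edge density. The latter proves the conjecture of \cite{BRST} up to degree $n^{4/5-\varepsilon}$, with both order and degree prescribed.

We write $\1$ and $J$ for the all-ones vector and matrix, $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order. Implied constants are absolute, except that they may depend on $\varepsilon$ where it appears.

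\section{Minimal Laplacian Energy}\label{sec:energy}

Weighted graphs with approximately correct degrees are easier to design than graphs with an exact degree sequence. This section shows that they suffice.

\gap
\begin{definition}
For $\lambda\ge1$, a {\em $\lambda$-template} is a symmetric $n\times n$ matrix $W$ with entries in $[0,1]$ such that, for all unit vectors $x\perp\1$ and all $i$,
\begin{gather}
-\sqrt{\lambda k}\le x^\top Wx\le\lambda,\label{eq:T1}\\
\textstyle\sum_jW_{ij}(1-W_{ij})\le\lambda^2,\label{eq:T2}\\
\textstyle\big|k-\sum_jW_{ij}\big|\le\lambda^2.\label{eq:T3}
\end{gather}
\end{definition}
\gap

\textit{Algorithm 1:} The input is a pair $(n,m)$ with $k\le 3n/4$ and a $\lambda$-template $W$.

\gap\noindent
{\bf Step 1:} If $9\lambda^2\ge k$, set $W'=pJ$ and reset $\lambda=\sqrt k$. Otherwise, let $\delta_i=k-\sum_jW_{ij}$, let $\bar\delta$ be the mean of the $\delta_i$, put $U_{ij}=(\delta_i+\delta_j-\bar\delta)/n$ and $\tau=9\lambda^2/k$, and set
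\[ W'=(1-\tau)(W+U)+\tau pJ. \]

\noindent
{\bf Step 2:} Choose a graph $\bbb G_0$ with $\|L(\bbb G_0)-(kI-W')\|\le40\lambda$. Call two distinct vertices {\em twins} if they have at least $0.9k$ common neighbors in $\bbb G_0$.

\gap\noindent
{\bf Step 3:} Delete all edges joining twins. Properly color the remaining edges with as few colors as possible, and keep only the first $k$ color classes.

\gap\noindent
{\bf Step 4:} Assign target degree $k+1$ to $2m-nk$ vertices and $k$ to the others. The {\em deficit} of a vertex is its target minus its current degree; let $b$ be the largest initial deficit. While some deficit is positive, choose vertices $u,u'$ with positive deficits, allowing $u=u'$ if that deficit is at least 2. Replace by $ux$ and $u'x'$ an edge $xx'$ such that
\begin{itemize}
\item $x,x'\notin\{u,u'\}$;
\item $x$ is neither a neighbor nor a twin of $u$, and $x'$ is neither a neighbor nor a twin of $u'$;
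\item each of $x,x'$ has been an end of fewer than $20b$ edges removed in this step.
\end{itemize}

\gap
\begin{theorem}\label{th:energy}
There is a constant $k_0$ such that, for $k_0\le k\le3n/4$, Algorithm 1 can be carried out. Its output $\bbb G$ has $m$ edges and minimal Laplacian energy, differs from $\bbb G_0$ in $O(\lambda)$ edges at each vertex, and satisfies
\begin{equation}\label{eq:upper}
x^\top A(\bbb G)x\le O(\lambda)\|x\|^2\quad\text{for all }x\perp\1.
\end{equation}
In particular, $a(\bbb G)\ge k-O(\lambda)$.
\end{theorem}
\gap

The reset in Step 1 at most triples $\lambda$, so the conclusion also holds for the input value. The proof uses the following rounding theorem.

\gap
\begin{lemma}\label{lm:KLS}
(Kyng, Luh and Song \cite{KLS}) Let $\xi_i$ be finitely many independent real random variables with finite support, let $u_i$ be real vectors, and let $\sigma^2=\|\sum_i{\rm Var}(\xi_i)(u_iu_i^\top)^2\|$. Then some outcome satisfies $\|\sum_i(\xi_i-\bbb E\xi_i)u_iu_i^\top\|\le4\sigma$.
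\end{lemma}
\gap

{\bf Proof of Theorem \ref{th:energy}:}
After Step 1 we have $\lambda\le\sqrt k$. We claim that $W'$ has entries in $[0,1]$, satisfies \eqref{eq:T1}, and obeys
\[ W'\1=k\1,\qquad\textstyle\sum_jW'_{ij}(1-W'_{ij})\le23\lambda^2. \]
This is clear if $W'=pJ$. Otherwise, $|U_{ij}|\le3\lambda^2/n\le\tau\min\{p,1-p\}$ gives the range of the entries. The row sums of $U$ are the $\delta_i$, and $x^\top Ux=0$ for $x\perp\1$. Finally,
\[ \textstyle\sum_j|W'_{ij}-W_{ij}|\le\tau(k+\lambda^2)+3\lambda^2+\tau k\le22\lambda^2, \]
and $t(1-t)$ is 1-Lipschitz on $[0,1]$. This proves the claim.

For Step 2, apply Lemma \ref{lm:KLS} to the vectors $e_i-e_j$, $i<j$, with Bernoulli variables of mean $W'_{ij}$. The expected Laplacian is $kI-W'$. The norm of a weighted Laplacian is at most twice its largest degree, so $\sigma^2\le92\lambda^2$, and $\bbb G_0$ exists. Its degrees are within $41\lambda$ of $k$, and hence $\|A(\bbb G_0)-W'\|\le81\lambda$. Therefore, the adjacency matrix $A$ of any graph that differs from $\bbb G_0$ in $O(\lambda)$ edges at each vertex satisfies
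\begin{equation}\label{eq:close}
\|A-W'\|=O(\lambda),\qquad\|A-pJ\|=O(\sqrt{\lambda k}).
\end{equation}

Let $y$ be the indicator vector of the neighborhood of a vertex $u$ in $\bbb G_0$. At every twin of $u$, the vector $(A(\bbb G_0)-pJ)y$ is at least $0.9k-\frac34(k+41\lambda)\ge0.1k$ when $k_0$ is large. Its squared norm is $O(\lambda k^2)$ by \eqref{eq:close}. Thus
\begin{equation}\label{eq:twins}
\text{every vertex has $O(\lambda)$ twins.}
\end{equation}
By Vizing's theorem, Step 3 uses at most $k+41\lambda+1$ colors. It therefore removes $O(\lambda)$ edges at each vertex, and $b=O(\lambda)$.

The total deficit is even, and each replacement in Step 4 lowers it by 2. So there are at most $nb/2$ replacements, and at most $n/20$ vertices ever violate the third condition. At most $41b$ edges change at any vertex, so \eqref{eq:close} holds throughout. The sets $\scr X,\scr X'$ of eligible $x,x'$ each have size at least $n-k-O(\lambda)-n/20\ge n/6$. Consequently,
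\[ \frac{\1_{\scr X}^\top A\1_{\scr X'}}{\sqrt{|\scr X||\scr X'|}}\ge\frac k6-O(\sqrt{\lambda k})>0, \]
and the required edge exists. The algorithm thus ends with the target degrees, which give minimal Laplacian energy by \cite[Theorem 1]{LuLiu}. Inequality \eqref{eq:upper} follows from \eqref{eq:close} and \eqref{eq:T1}. It yields the bound on $a(\bbb G)$ because all degrees are at least $k$.
\hfill$\qed$

\section{Connectivity Resilience}\label{sec:resilience}

The inequality $v(\bbb G)\ge a(\bbb G)$ only gives $v(\bbb G)\ge k-O(\lambda)$. Keeping twins nonadjacent closes the remaining gap.

\gap
\begin{theorem}\label{th:conn}
If $k_0$ is large enough, the graph in Theorem \ref{th:energy} satisfies $v(\bbb G)=e(\bbb G)=k$.
\end{theorem}
\gap

{\bf Proof of Theorem \ref{th:conn}:}
It suffices to show $v(\bbb G)\ge k$. Suppose that removing a set $\scr Z$ of fewer than $k$ vertices disconnects $\bbb G$. Let $\scr S$ be a smallest resulting component and $\scr T$ the union of the others. Since all degrees exceed $|\scr Z|$, the set $\scr S$ contains an edge.

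The vector $x=\1_{\scr S}-\frac{|\scr S|}{|\scr T|}\1_{\scr T}$ is orthogonal to $\1$ and has $\|x\|^2\le2|\scr S|$. No edge joins $\scr S$ to $\scr T$, so \eqref{eq:upper} shows that the subgraph induced on $\scr S$ has average degree $O(\lambda)$. Hence at least half of the vertices of $\scr S$ have $k-O(\lambda)$ neighbors in $\scr Z$, both in $\bbb G$ and in $\bbb G_0$. As $|\scr Z|<k$ and $\lambda\le\sqrt k$, any two of them are twins. By \eqref{eq:twins}, $|\scr S|=O(\lambda)$. But then every vertex of $\scr S$ has $k-O(\lambda)$ neighbors in $\scr Z$, so all pairs in $\scr S$ are twins. This is a contradiction, because no edge of $\bbb G$ joins twins.
\hfill$\qed$

\gap

Degrees above $3n/4$ can be reached by joins, which extend the complete multipartite designs of \cite{Ogiwara,ZGL}. The join of disjoint graphs is formed by adding all edges between different graphs.

\gap
\begin{lemma}\label{lm:join}
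Let $n\ge48$ and $3n/4<k\le n-2$. There are pairs $(n_i,m_i)$ with $n_i\le n$ such that $\Delta(n,m)\le\max_i\Delta(n_i,m_i)$. Moreover, each $k_i=\lfloor2m_i/n_i\rfloor$ is $O(1+(n-k)^2/n)$, and either $k_i\le3n_i/4$ or $k_i=O(1)$.
\end{lemma}
\gap

{\bf Proof of Lemma \ref{lm:join}:}
Put $h=n-k$ and $t=\lfloor n/(h+4)\rfloor\ge3$. Write $n=n_1+\dots+n_t$ with $|n_i-n/t|\le2$ and at most one $n_i$ odd. Then $n_i-h\ge2$. After all edges between parts of these sizes are placed, the number $m'$ of remaining edges satisfies
\[ \textstyle 2m'=\sum_in_i(n_i-h)+(2m-nk). \]
Since $0\le 2m-nk<n$ and at most one $n_i$ is odd, we can write $m'=\sum_im_i$ with $n_i(n_i-h)\le2m_i\le n_i(n_i-h+1)$.

Join admissible graphs $\bbb G_i$ attaining $\Delta(n_i,m_i)$. All degrees are $k$ or $k+1$. A disconnecting set must contain all vertices outside some part and must disconnect that part, so it has at least $n-n_i+k_i\ge k$ vertices. The join is therefore admissible. Its algebraic connectivity is $\min_i(n-n_i+a(\bbb G_i))$, which gives the bound on $\Delta(n,m)$.

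Finally, $k_i\le7+(h+4)/t=O(1+h^2/n)$. In particular $k_i\le9+h/3$, so $k_i>3n_i/4>3h/4$ forces $h$ and $k_i$ to be bounded.
\hfill$\qed$

\gap

The matrix $pJ$ is a $\sqrt k$-template, and $\Delta(n,m)\le k$ covers bounded $k$. Theorems \ref{th:energy} and \ref{th:conn} and Lemma \ref{lm:join} thus give a baseline.

\gap
\begin{corollary}\label{co:base}
For all pairs $(n,m)$, $\Delta(n,m)=O(\sqrt k)$. If $k>3n/4$, then $\Delta(n,m)=O(1+(n-k)/\sqrt n)$.
\end{corollary}

\section{Fast Consensus}\label{sec:fast}

We now state the main result.

\gap
\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ such that the following hold for all pairs $(n,m)$ and every fixed $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $k\ge n^{3/4}$, then $\Delta(n,m)=O\big(k^{1/2-c/\log\log n}\big)$.
\item[(b)] If $n^{3/4}\le k\le n^{4/5-\varepsilon}$, then $\Delta(n,m)=O(k^{1/3})$.
\item[(c)] In all cases, $\Delta(n,m)=O\big(\frac nk+\frac{\min\{k,\,n-k\}}{\sqrt n}\big)$.
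\end{enumerate}
\end{theorem}
\gap

In the range $k\ge n+1-\sqrt{2n-3}$ considered in \cite{LuLiu}, part (c) replaces $2\sqrt{k-1}$ with a constant. The next theorem extends the lower bound \eqref{eq:Phi} to graphs with arbitrary degrees.

\gap
\begin{theorem}\label{th:converse}
There is a constant $k_1$ such that every graph with $k_1\le k\le n/3$ satisfies $k-a(\bbb G)=\Omega(\Phi(n,k))$.
\end{theorem}
\gap

Combining the two theorems with Corollary \ref{co:base} gives the following.

\gap
\begin{corollary}\label{co:sharp}
For $k_1\le k\le n^{4/5-\varepsilon}$, the maximal algebraic connectivity of a graph with $n$ vertices and $m$ edges is $k-\Theta(\Phi(n,k))$, and an admissible graph attains this order of loss. Along any sequence of pairs with $k\to\infty$, a loss of $o(\sqrt k)$ is achievable if, and only if, $k/n^{2/3}\to\infty$.
\end{corollary}
\gap

The constructions behind Theorem \ref{th:main} do not directly control row sums. The following lemma recovers that control from a slightly larger matrix.

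\gap
\begin{lemma}\label{lm:select}
Let $k\le3n/4$ and $\lambda\ge\max\{n^{1/4},k^{1/3}\}$. Suppose that a symmetric $3n\times3n$ matrix $W$ with entries in $[0,1]$ satisfies \eqref{eq:T2} and, for some $\rho\in[0,1]$,
\[ |\rho n-k|\le\lambda^2,\qquad-\sqrt{\lambda k}\,I\preceq W-\rho J\preceq\lambda I. \]
Then $\Delta(n,m)=O(\lambda)$.
\end{lemma}
\gap

{\bf Proof of Lemma \ref{lm:select}:}
By Corollary \ref{co:base}, we may assume that $n$ is large and $k\ge\lambda^2\ge\sqrt n$. Put $B=W-\rho J$ and $\Lambda=\sqrt{\lambda k}$, so that $\|B\|\le\Lambda\le\lambda^2$. Brouwer's fixed point theorem gives $w\in[0,1]^{3n}$ with
\[ w_i=\max\{0,\,1-|(Bw)_i|/(3\Lambda)\}\quad\text{for all }i. \]
Then $\|\1-w\|\le\|w\|/3\le\sqrt{3n}/3$, so $\sum_iw_i\ge2n$. Also, $|(Bw)_i|\le3\Lambda$ whenever $w_i>0$. Scale $w$ down until $\sum_iw_i=n+3\sqrt n$. On the support of $w$ we now have $(Ww)_i=k+O(\lambda^2)=O(k)$.

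Keep each index $i$ independently with probability $w_i$. By Chebyshev's inequality, between $n$ and $n+6\sqrt n$ indices are kept with probability at least $7/9$. By the Chernoff bound, with probability $1-o(1)$ every kept row sums over the kept columns to $(Ww)_i+O(\sqrt{k\log n})$, and $\sqrt{k\log n}=O(k^{2/3})=O(\lambda^2)$. Fix an outcome with both properties and discard surplus indices. This changes row sums by at most $6\sqrt n\le6\lambda^2$. The resulting $n\times n$ principal submatrix inherits \eqref{eq:T1} and \eqref{eq:T2}, so it is an $O(\lambda)$-template. Theorems \ref{th:energy} and \ref{th:conn} complete the proof.
\hfill$\qed$

\gap

For parts (b) and (c), we superpose algebraic graphs whose densities add up to nearly $p$. Alon \cite{Alon} used packings of Ramanujan graphs to reach arbitrary degrees. Here the pieces are dense enough to overlap substantially, and the overlaps must be controlled spectrally. This takes four lemmas.

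\gap
\begin{lemma}\label{lm:cover}
For each prime $q$ and each divisor $h\ge2$ of $q+1$, there is a $q^3$-regular graph $\bbb H(q,h)$ on $h(q^3+1)$ vertices whose adjacency eigenvalues on $\1^\perp$ lie in $\{q,-1,-q^2\}$.
\end{lemma}
\gap

{\bf Proof of Lemma \ref{lm:cover}:}
There is an abelian distance-regular antipodal cover of the complete graph with parameters $(q^3+1,q+1,q^2-1)$, coming from a generalized quadrangle \cite[Theorems 4.2, 4.3 and 5.2]{FJMPW}. This means that it has $q^3+1$ independent fibers, each a copy of an abelian group of order $q+1$, that any two fibers are matched by a translation, and that
\[ A^2=(q-q^2)A+q^3I+(q^2-1)(J-I)\otimes J. \]
Its eigenvalues are $q^3$ (once) and $-1$ on vectors constant on fibers, and $q$ or $-q^2$ on their orthogonal complement. Take the quotient of every fiber by a subgroup of index $h$. The result is a simple $q^3$-regular graph whose eigenvectors lift to the cover.
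\hfill$\qed$

\gap

The next lemma combines a cut norm estimate of the type in \cite{RV} with the factorization argument of \cite{BT}.

\gap
\begin{lemma}\label{lm:sample}
Let $K$ be a real symmetric matrix indexed by a finite set $\scr V$, with diagonal entries in $[-1,1]$, with $\|K\|\le\mu|\scr V|$, and with mean squared entry at most $\sigma^2$. Let $X_1,\dots,X_N$ be independent and uniform in $\scr V$. With probability at least $3/4$, one can delete at most $N/10$ indices from $(K(X_i,X_j))_{i,j}$ to leave a principal submatrix of norm $O(N\mu+\sqrt N\sigma+1)$.
\end{lemma}
\gap

{\bf Proof of Lemma \ref{lm:sample}:}
Let $B$ be the sampled matrix with its diagonal set to zero, and let $\|B\|_\square=\max s^\top Bs'$ over sign vectors $s,s'$. Symmetrization and contraction \cite{LT} give, for any bounded class of functions $f$ and sums over at most $N$ indices,
\[ \bbb E\sup_f\sum_j|f(X_j)|\le N\sup_f\bbb E|f|+2\,\bbb E\sup_f\sum_j\epsilon_jf(X_j), \]
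where the $\epsilon_j$ are independent uniform signs.

Fix an index set $\scr T$ and let $Y$ be uniform in $\scr V$. Condition on $(X_i)_{i\in\scr T}$ and apply the inequality to the functions $\sum_{i\in\scr T}s_iK(X_i,\cdot)$, summing over $j\notin\scr T$. By the Cauchy--Schwarz inequality, $\bbb E\|B_{\scr T,\scr T^c}\|_\square\le N\,\bbb EZ+2N^{3/2}\sigma$, where
\begin{align*}
Z&=\max_s\bbb E_Y\Big|\sum_{i\in\scr T}s_iK(X_i,Y)\Big|\\
&=\max_{|g|\le1}\sum_{i\in\scr T}\big|\bbb E_YK(X_i,Y)g(Y)\big|.
\end{align*}
A second application, to the functions $\bbb E_YK(\cdot,Y)g(Y)$, gives $\bbb EZ\le N\mu+2\sqrt N\sigma$. For a uniformly random $\scr T$, each off-diagonal entry lies in $B_{\scr T,\scr T^c}$ with probability $1/4$. Hence $\bbb E\|B\|_\square\le4N^2\mu+16N^{3/2}\sigma$, and with probability at least $3/4$, $\|B\|_\square$ is at most four times this bound.

Grothendieck's factorization theorem \cite{Pisier} provides probability vectors $\alpha,\alpha'$ such that, for all $x,y$,
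\[ \textstyle|x^\top By|\le2\|B\|_\square\big(\sum_i\alpha_ix_i^2\big)^{1/2}\big(\sum_i\alpha'_iy_i^2\big)^{1/2}. \]
Deleting the at most $N/10$ indices with $\alpha_i+\alpha_i'>20/N$ leaves norm at most $40\|B\|_\square/N$. Restoring the diagonal adds at most 1.
\hfill$\qed$

\gap
\begin{lemma}\label{lm:union}
Let $k\le3n/4$ and $Q\ge\max\{n/k,n^{1/4}\}$. Consider graphs $\bbb H(q_i,h_i)$, $1\le i\le s$, not necessarily distinct, with orders $N_i$ and densities $p_i=q_i^3/N_i$. Suppose that $q_i=\Theta(Q)$, $N_i=\Omega(n)$, and $\sum_ip_i=p+O(Q^{-2})$. With $\sigma^2=\sum_{i<j}p_ip_j$,
\[ \Delta(n,m)=O\big(sQ+\sigma\sqrt n+k/Q^2\big). \]
\end{lemma}
\gap

{\bf Proof of Lemma \ref{lm:union}:}
Put $\lambda=sQ+\sigma\sqrt n+k/Q^2$. Then $\lambda\ge Q\ge n^{1/4}$ and $\lambda^3\ge\lambda Q^2\ge k$. Also, $\sigma\le\sum_ip_i=O(p)$. Let $A_i$ be the adjacency matrices. On the product $\scr V$ of the vertex sets, define
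\[ W(x,y)=1-\prod_i\big(1-A_i(x_i,y_i)\big)\in\{0,1\}. \]
Its mean entry is $\rho=1-\prod_i(1-p_i)$. Since $0\le\sum_ip_i-\rho\le\sigma^2$ and $n/Q^2\le Q^2$, we have $|\rho n-k|=O(\lambda^2)$.

For $T\subseteq\{1,\dots,s\}$, let $\alpha_T=\prod_{i\notin T}(1-p_i)$ and $B_T(x,y)=\prod_{i\in T}(A_i(x_i,y_i)-p_i)$. Expanding the product gives
\begin{gather*}
\textstyle W-\rho J=\sum_i\alpha_{\{i\}}B_{\{i\}}+K,\\
\textstyle K=\sum_{|T|\ge2}(-1)^{|T|+1}\alpha_TB_T.
\end{gather*}
The matrices $B_T$ have mutually orthogonal ranges, and $\|B_T\|/|\scr V|\le\prod_{i\in T}p_i/q_i$ by Lemma \ref{lm:cover}. Therefore
\[ \|W-\rho J\|=O(p/Q)|\scr V|,\qquad\|K\|=O(\sigma^2/Q^2)|\scr V|. \]
The mean squared entry of $W-\rho J$ is at most $\rho$. That of $K$ is at most $\sum_{|T|\ge2}\alpha_T\prod_{i\in T}p_i$. This sum is the probability that at least two of $s$ independent events with probabilities $p_i$ occur, so it is at most $\min\{1,\sigma^2\}$. It also equals $-K(x,x)$.

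Sample $N=5n$ independent uniform points of $\scr V$, and restrict all matrices to the sample. Since $A_i-p_iJ\preceq q_iI$, we have $B_{\{i\}}\preceq q_iC_i$, where $C_i\succeq0$ is the zero-one matrix recording which sample points share their $i$th coordinate. Thus
\[ \textstyle W-\rho J\preceq C+K,\qquad C=\sum_iq_iC_i. \]
Each row of $C$ has expected sum at most $\sum_iq_i(1+N/N_i)=O(sQ)$. By Markov's inequality, with probability at least $3/4$, deleting at most $N/10$ indices makes all row sums of $C$, and hence $\|C\|$, of size $O(sQ)$. Apply Lemma \ref{lm:sample} to $K$ and to $W-\rho J$ as well. With positive probability all three events occur, and at least $3n$ indices survive the deletions. On $3n$ of these,
\begin{align*}
\|K\|&=O(n\sigma^2/Q^2+\sigma\sqrt n+1)=O(\lambda),\\
\|W-\rho J\|&=O(k/Q+\sqrt k)=O(\sqrt{\lambda k}).
\end{align*}
Lemma \ref{lm:select} now applies with a constant multiple of $\lambda$.
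\hfill$\qed$

\gap

The density of $\bbb H(q,q+1)$ is $1/q+O(q^{-2})$. Because of prime gaps, one such graph cannot match an arbitrary density to this accuracy. A bounded number of them can.

\gap
\begin{lemma}\label{lm:primes}
For every sufficiently large real $X$, there are $O(1)$ primes $q_i=\Theta(X)$, with repetitions allowed, such that $\sum_i1/q_i=1/X+O(X^{-2})$.
\end{lemma}
\gap

{\bf Proof of Lemma \ref{lm:primes}:}
We first record a standard additive fact. Let $\scr P\subset\bbb Z$ have diameter $h\ge1$ and at least $\delta h$ elements, and put $s=\lceil4/\delta\rceil$. Then every point in the middle half of $[4s\min\scr P,4s\max\scr P]$ is within $2/\delta$ of a sum of $4s$ elements of $\scr P$.

To see this, translate so that $\min\scr P=0$. The image $\bar{\scr P}$ in $\bbb Z/h\bbb Z$ has at least $\delta h/2$ elements. Let $H$ be the stabilizer of the $s$-fold sumset $s\bar{\scr P}$. Kneser's theorem \cite{TV} gives $|s\bar{\scr P}|\ge s|\bar{\scr P}+H|-(s-1)|H|$. If $\bar{\scr P}\not\subseteq H$, then $|\bar{\scr P}+H|\ge2|H|$ and the right side exceeds $h$, which is impossible. So $s\bar{\scr P}=H$, a subgroup of some index $g\le2/\delta$. Every multiple of $g$ in $[sh,3sh]$ is then a sum of $s$ elements of $\scr P$ and of $3s$ further terms equal to $0$ or $h$. This proves the fact, which we use at two scales.

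{\em Fine scale.} For large $Y$, the prime number theorem gives a set $\scr R$ of $\Omega(\sqrt Y/\log Y)$ primes in $[Y,2Y]$ with diameter at most $\sqrt Y$. By the upper bound sieve for prime pairs in an interval \cite[Chapter 3]{MV}, each difference $j\ge1$ occurs $O(\frac j{\varphi(j)}\sqrt Y/\log^2Y)$ times in $\scr R$, where $\varphi$ is Euler's function. Since $\sum_{j\le t}(j/\varphi(j))^2=O(t)$, the equation $q_1+q_2=q_3+q_4$ has $O(Y^{3/2}/\log^4Y)$ solutions in $\scr R$. The Cauchy--Schwarz inequality gives $|\scr R+\scr R|=\Omega(\sqrt Y)$.

By the fact applied to $\scr R+\scr R$, there is an absolute constant $s_1$ such that sums of $s_1$ primes from $\scr R$ come within $O(1)$ of every point of an interval of length $\Omega(\sqrt Y)$. With $y=\min\scr R$, we have $1/q=2/y-q/y^2+O(Y^{-2})$ on $\scr R$. Hence sums of $s_1$ reciprocals come within $O(Y^{-2})$ of every point of an interval $\scr I\subseteq[0,s_1/Y]$ of length $\Omega(Y^{-3/2})$. Take $Y=2s_1X$, and let $\xi\le1/(2X)$ be the midpoint of $\scr I$.

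{\em Coarse scale.} For large $Z$, let $\scr P$ consist of the numbers $\lfloor Z^{7/4}/q\rfloor$ with $q$ a prime in $[Z,2Z]$. The primes giving any one value lie in an interval of length $4Z^{1/4}$, so there are $O(Z^{1/4}/\log Z)$ of them by the Brun--Titchmarsh inequality \cite{MV}. Thus $|\scr P|=\Omega(Z^{3/4})$. The extreme elements of $\scr P$ are asymptotic to $\frac12Z^{3/4}$ and $Z^{3/4}$. By the fact, for an absolute constant $s_2$, some sum $S$ of $s_2$ reciprocals of these primes equals $3s_2/(4Z)+O(Z^{-7/4})$.

Choose $Z=\Theta(X)$ with $3s_2/(4Z)=1/X-\xi$. Then $1/X-S=\xi+O(X^{-7/4})$ lies in $\scr I$, and the fine scale supplies the remaining primes.
\hfill$\qed$

\gap

{\bf Proof of Theorem \ref{th:main} (c):}
By Corollary \ref{co:base}, we may assume that $n$ is large and $k\le3n/4$, so $k\le3(n-k)$. Let $Q=\max\{n/k,n^{1/4}\}$, so that $p\ge1/Q$, and fix a prime $q_0\in[Q,2Q]$. Take as many copies of $\bbb H(q_0,q_0+1)$ as possible with total density at most $p-1/Q$. The density still missing from $p$ lies in $[1/Q,2/Q]$. By Lemma \ref{lm:primes}, it is matched within $O(Q^{-2})$ by $O(1)$ graphs $\bbb H(q_i,q_i+1)$ with $q_i=\Theta(Q)$. All these graphs have order $\Omega(Q^4)=\Omega(n)$. Lemma \ref{lm:union} applies with $s=O(pQ)$ and $\sigma=O(p)$. As $n\le Q^4$, it gives $\Delta(n,m)=O(pQ^2)=O(n/k+k/\sqrt n)$.
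\hfill$\qed$

\gap

For part (b), a single graph $\bbb H(q,h)$ must carry almost all of the density. We find it with the Bombieri--Vinogradov theorem in short intervals. Let $\Psi(z,y;j,b)$ be the sum of the von Mangoldt function over the integers in $(z,z+y]$ congruent to $b$ modulo $j$.

\gap
\begin{lemma}\label{lm:BV}
(Special case of \cite{HI,PPS}) For fixed $\theta\in(3/4,1)$ and $y=x^\theta$,
\[ \sum_{j\le x^{1/4}}\max_{\substack{\gcd(b,j)=1\\ x/2<z\le x}}\Big|\Psi(z,y;j,b)-\frac y{\varphi(j)}\Big|=O\Big(\frac y{\log x}\Big). \]
\end{lemma}
\gap

{\bf Proof of Theorem \ref{th:main} (b):}
We may assume that $\varepsilon<1/20$ and that $n$ is large. Put $Q=k^{1/3}\ge\max\{n/k,n^{1/4}\}$, $j_0=\lceil pQ\rceil$, $x=2j_0/p\in[2Q,4Q]$, and $y=x^{3/4+\varepsilon}$. From $k\le n^{4/5-\varepsilon}$ we get $1/p\ge Q^{3/4+3\varepsilon}$. Hence $y\le1/p$ and $2j_0\le x^{1/4}$.

For $j_0\le j<2j_0$, let $z_j=(j+1)/p\in(x/2,x]$. Some interval $(z_j,z_j+y]$ contains a prime $q_1\equiv-1\pmod j$. Otherwise only higher prime powers would contribute, each $\Psi(z_j,y;j,-1)$ would be $O(\sqrt x)$, and the sum in Lemma \ref{lm:BV} would be at least $y/2-O(x^{3/4})$.

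For this prime, $(j+1)/p\le q_1+1\le(j+3)/p$, so
\[ \frac p{j+1}\le p-\frac j{q_1+1}\le\frac{3p}{j+3}. \]
The graph $\bbb H(q_1,(q_1+1)/j)$ has density $p_1=j/(q_1+1)-O(Q^{-3})$, and therefore $p-p_1=\Theta(1/Q)$. Since $Q\le q_1=O(Q)$, its order is $q_1^3/p_1\ge n$. Match the missing density using Lemma \ref{lm:primes}, as in part (c). Now $s=O(1)$ and $\sigma^2n=O(pn/Q)=O(Q^2)$, so Lemma \ref{lm:union} gives $\Delta(n,m)=O(Q)$.
\hfill$\qed$

\gap

When $p$ is constant, the bound in part (c) is of order $\sqrt n$, and part (a) needs another construction. Its starting point is the Cayley graph of a Denniston maximal arc \cite{Denniston}, where adjacency is a condition on a quadratic form divided by a linear form; Mathon \cite{Mathon} allowed the quadratic form to vary. In those graphs all the relevant Gauss sums have the same sign, and the density is close to a power of $1/2$. We instead take a Boolean function of the desired mean and make the sign of each Gauss sum opposite to that of the corresponding Fourier coefficient. The signs are computed by a triangular linear system, as in Valiant's simulation of formulas by determinants \cite{Valiant}.

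For $q=2^s$, let $\Tr:\bbb F_q\to\bbb F_2$ be the trace and let $\chi(x)=(-1)^{\Tr x}$, so that $\chi(x^2)=\chi(x)$. A real function on a binary coordinate space is expanded as $g(u)=\sum_\zeta\hat g(\zeta)(-1)^{\zeta\cdot u}$.

\gap
\begin{lemma}\label{lm:forms}
Let $r,h,s$ be positive integers with $2^h>4r$ and $s>r+h$. Put $q=2^s$ and $\ell=2h+3$, and let $\rho\in[0,3/4]$ be a multiple of $2^{-r-h}$. There are a binary coordinate space $\scr U$, a function $g:\scr U\to\{0,1\}$ with mean $\rho$ and $\sum_\zeta|\hat g(\zeta)|\le(r+1)h$, and quadratic forms $P_\zeta$ on $\bbb F_q^{2\ell}$ depending additively on $\zeta\in\scr U$, with the following property. If $\zeta\ne0$ and $\hat g(\zeta)\ne0$, then $P_\zeta$ has a nondegenerate polar form and
\begin{equation}\label{eq:gauss}
\hat g(\zeta)\sum_w\chi(P_\zeta(w))=-|\hat g(\zeta)|\,q^\ell.
\end{equation}
\end{lemma}
\gap

The point is that $r$ binary digits of the density cost only $O(\log r)$ variables.

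\gap

{\bf Proof of Lemma \ref{lm:forms}:}
{\em The function.} Write $2^h\rho=b_*+\sum_{i=1}^r\delta_i2^{-i}$, with $b_*$ an integer and $\delta_i\in\{0,1\}$. For $1\le j\le r+1$, let
\[ \textstyle\rho_j=2^{-h}\big(b_*+\sum_{i<j}\delta_i\big)=\sum_{t=1}^h\kappa_{jt}2^{-t}, \]
where the digits $\kappa_{jt}\in\{0,1\}$ exist because $\rho_j\le\frac34+r2^{-h}<1$. Define $g_j:\bbb F_2^h\to\{0,1\}$ by $g_j(0)=0$, and by $g_j(u)=\kappa_{jt}$ if the first nonzero coordinate of $u$ is the $t$th. Its mean is $\rho_j$. If the last nonzero coordinate of $c\in\bbb F_2^h$ is the $t$th, then
\[ \textstyle\hat g_j(c)=-\kappa_{jt}2^{-t}+\sum_{t'>t}\kappa_{jt'}2^{-t'}, \]
and hence $(-1)^{\kappa_{jt}}\hat g_j(c)\ge0$.

On $\bbb F_2^r$, let $\phi_j$ indicate that the first nonzero coordinate is the $j$th, and let $\phi_{r+1}$ indicate the zero vector. Then $(-1)^{b_j}\hat\phi_j(b)\ge0$ for $b\in\bbb F_2^r$, where $b_{r+1}=0$. Set $\scr U=\bbb F_2^r\times(\bbb F_2^h)^{r+1}$ and
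\[ \textstyle g(z,u^1,\dots,u^{r+1})=\sum_j\phi_j(z)g_j(u^j). \]
This is a sum of at most $(r+1)h$ indicators of disjoint subcubes, which gives the bound on $\sum_\zeta|\hat g(\zeta)|$. Averaging over the $u^j$ yields
\[ \sum_j\rho_j\phi_j(z)=2^{-h}\Big(b_*+\sum_{i=1}^r\delta_i\1[z_1=\dots=z_i=0]\Big), \]
which has mean $\rho$ and nonnegative Fourier coefficients. So a frequency $\zeta=(b,c^1,\dots,c^{r+1})$ with $\hat g(\zeta)\ne0$ falls into one of two cases.

{\bf Case 1:} All $c^j$ vanish, and $\hat g(\zeta)>0$.

{\bf Case 2:} Exactly one $c^j$ is nonzero, say with last nonzero coordinate $t$, and $\hat g(\zeta)=\hat\phi_j(b)\hat g_j(c^j)$ has sign $(-1)^{b_j+\kappa_{jt}}$.

{\em The signs.} Take a basis $\omega_0,\dots,\omega_{s-1}$ of $\bbb F_q$ over $\bbb F_2$, and let $\omega_0^*,\dots,\omega_{s-1}^*$ be its dual basis for the trace form. Define the following additive functions of $\zeta$:
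\begin{align*}
\bar c_t&=\textstyle\sum_jc^j_t,&\gamma_t&=\textstyle\sum_jc^j_t(\omega_j+\kappa_{jt}\omega_0),\\
\alpha&=\textstyle\sum_{j\le r}b_j\omega_j^*,&\beta&=\textstyle\sum_{j\le r}b_j\omega_j+\sum_t\bar c_t\omega_{r+t}.
\end{align*}
In both cases, $\beta\ne0$ unless $\zeta=0$. Put $H_0=0$ and
\begin{align*}
H_t&=(1+\bar c_t)H_{t-1}+\gamma_t\quad(1\le t\le h),\\
H_{h+1}&=(\omega_0^*+\alpha)H_h+\omega_0\omega_0^*.
\end{align*}
In Case 1, $H_h=0$ and $\Tr H_{h+1}=1$. In Case 2, $H_h=\omega_j+\kappa_{jt}\omega_0$ and $\Tr H_{h+1}=b_j+\kappa_{jt}+1$. In either case,
\begin{equation}\label{eq:sign}
\hat g(\zeta)\chi(H_{h+1})=-|\hat g(\zeta)|.
\end{equation}

{\em The forms.} Each of the $h+1$ recursion steps has the shape $H_t=(\mu_t+\mu_t')H_{t-1}+\nu_t+\nu_t'$, where $\mu_t,\nu_t$ are additive in $\zeta$ and $\mu_t',\nu_t'$ are constants. Consider the linear system
\begin{align*}
\beta G_t&=\mu_tH_{t-1}+\nu_t,\\
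\beta H_t&=\beta^2G_t+\beta\mu_t'H_{t-1}+\beta\nu_t'\quad(1\le t\le h+1),\\
\beta^2G_{h+2}&=\beta H_{h+1}
\end{align*}
in the $\ell$ unknowns $G_1,H_1,\dots,G_{h+1},H_{h+1},G_{h+2}$. Let $B_\zeta$ be its matrix and ${\bf a}_\zeta$ its vector of constant terms, and let ${\bf d}_\zeta=(0,\dots,0,\beta)^\top$. All three are additive in $\zeta$, since squaring is additive in $\bbb F_q$. If $\beta\ne0$, then $B_\zeta$ is triangular and invertible, the solution reproduces the recursion, and ${\bf d}_\zeta^\top B_\zeta^{-1}{\bf a}_\zeta=\beta G_{h+2}=H_{h+1}$. For $y,y'\in\bbb F_q^\ell$, set
\[ P_\zeta(y,y')=y^\top B_\zeta y'+({\bf a}_\zeta^\top y)^2+({\bf d}_\zeta^\top y')^2. \]
This form is additive in $\zeta$, and its polar form is nondegenerate when $B_\zeta$ is invertible. In that case, using $\chi(x^2)=\chi(x)$ and summing first over $y$ gives
\[ \sum_{y,y'}\chi(P_\zeta(y,y'))=q^\ell\chi({\bf d}_\zeta^\top B_\zeta^{-1}{\bf a}_\zeta)=q^\ell\chi(H_{h+1}). \]
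Together with \eqref{eq:sign}, this proves \eqref{eq:gauss}.
\hfill$\qed$

\gap
\begin{lemma}\label{lm:cayley}
With the parameters of Lemma \ref{lm:forms} and $M=(r+1)h$, there is a symmetric matrix $W$ of order $q^{2\ell+1}$ with entries in $[0,1]$, with at most $q^{2\ell}$ entries outside $\{0,1\}$ in each row, such that
\[ -Mq^{\ell+1}I\preceq W-\rho J\preceq Mq^\ell I. \]
\end{lemma}
\gap

{\bf Proof of Lemma \ref{lm:cayley}:}
For $x\in\bbb F_q\setminus\{0\}$ and $w\in\bbb F_q^{2\ell}$, the map $\zeta\mapsto\Tr(P_\zeta(w)/x)$ is linear, so it equals $\zeta\cdot\pi(x,w)$ for some $\pi(x,w)\in\scr U$. Put $f(0,w)=\rho$ and, for $x\ne0$,
\[ f(x,w)=g(\pi(x,w))=\rho+\sum_{\zeta\ne0}\hat g(\zeta)\chi(P_\zeta(w)/x). \]
Let $W(u,u')=f(u-u')$ on the group $\bbb F_q\times\bbb F_q^{2\ell}$. This matrix is symmetric because the characteristic is 2, and its entries are as claimed.

The eigenvalue of $W-\rho J$ at the character $\chi(\xi x+\eta^\top w)$ is
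\[ \sum_{\zeta\ne0}\hat g(\zeta)\sum_{x\ne0}\sum_w\chi\big(P_\zeta(w)/x+\eta^\top w+\xi x\big). \]
Fix $\zeta\ne0$ with $\hat g(\zeta)\ne0$. By nondegeneracy, there is a vector $w_0$ whose polar product with every $w$ equals $\eta^\top w$. Then
\[ P_\zeta(w)/x+\eta^\top w=P_\zeta\big((w+xw_0)/\sqrt x\big)+xP_\zeta(w_0). \]
By \eqref{eq:gauss}, the contribution of $\zeta$ is
\[ -|\hat g(\zeta)|\,q^\ell\sum_{x\ne0}\chi\big(x(\xi+P_\zeta(w_0))\big). \]
The last sum is $q-1$ or $-1$. Summing over $\zeta$ proves the lemma.
\hfill$\qed$

\gap

{\bf Proof of Theorem \ref{th:main} (a):}
We first show that, for an absolute constant $c_1>0$ and all pairs $(n,m)$,
\begin{equation}\label{eq:dense}
\Delta(n,m)=O(n^{1/2-\eta}),\qquad\eta=c_1/\log\log n.
\end{equation}
The function $n^{1/2-\eta}$ is eventually increasing, so by Lemma \ref{lm:join} it suffices to treat large $n$ and $k\le3n/4$. Let $\nu=\log_2(3n)$ and choose
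\[ h=\lceil\log_2\nu\rceil,\quad\ell=2h+3,\quad s=\Big\lceil\frac\nu{2\ell+1}\Big\rceil,\quad r=\Big\lfloor\frac s2\Big\rfloor. \]
Then $r=\Theta(\log n/\log\log n)$, $2^h>4r$, and $s>r+h$. Put $\lambda=2^{-r/2}\sqrt n$. It is enough to prove $\Delta(n,m)=O(\lambda)$, and by Corollary \ref{co:base} we may assume $k\ge\lambda^2$.

Round $p$ down to a multiple $\rho$ of $2^{-r-h}$, so that $|\rho n-k|\le\lambda^2$, and take $W$ from Lemma \ref{lm:cayley}. Its order $q^{2\ell+1}$ lies between $3n$ and $3n2^{2\ell+1}$. Since $M^22^{2\ell}=(\log n)^{O(1)}$ and $q\ge2^{2r}$,
\[ M^2q^{2\ell}\le3M^22^{2\ell+1}2^{-2r}n\le\lambda^2. \]
Thus $W$ satisfies \eqref{eq:T2} and $-q\lambda I\preceq W-\rho J\preceq\lambda I$. As $q=n^{o(1)}$ and $\lambda=n^{1/2-o(1)}$, we have $q\lambda\le\lambda^{3/2}\le\sqrt{\lambda k}$ and $\lambda\ge n^{1/3}$. Lemma \ref{lm:select}, applied to any principal submatrix of order $3n$, proves \eqref{eq:dense}.

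If $k\ge n^{1-\eta}$, then \eqref{eq:dense} gives $\Delta(n,m)=O(\sqrt k\,n^{-\eta/2})$. If $n^{3/4}\le k<n^{1-\eta}$, then part (c) gives $\Delta(n,m)=O(k/\sqrt n)=O(\sqrt k\,n^{-\eta/2})$. Part (a) follows with $c=c_1/2$.
\hfill$\qed$

\gap

It remains to prove the converse. We adapt the Schur product argument for regular graphs in \cite{Ihringer,BRST}, after discarding vertices of large degree.

\gap

{\bf Proof of Theorem \ref{th:converse}:}
Let $d_i$ be the degrees, $d=2m/n$, $a=a(\bbb G)\le k$, and $\rho=a/n\le1/3$. The matrix $R=L(\bbb G)-aI+\rho J$ is positive semidefinite. Off the diagonal, it equals $\rho-1$ on edges and $\rho$ elsewhere. Its diagonal entries $d_i-a+\rho$ have mean $\lambda=d-a+\rho>0$. Since $k-a\ge\lambda-2$ and $\Phi(n,k)\ge k^{1/3}$, it suffices to show $\lambda=\Omega(\Phi(n,k))$. We may assume $\lambda\le d/100$.

Let $\scr S=\{i:R_{ii}\le20\lambda\}$. At most $n/20$ vertices lie outside $\scr S$, and their degrees sum to at most $an/20+n\lambda\le0.06nd$. So $\scr S$ contains at least $0.88nd$ ordered adjacent pairs. By the Schur product theorem,
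\[ 0\le\sum_{i,j\in\scr S}R_{ij}^3\le n(20\lambda)^3+n^2\rho^3-0.88nd\,(2/3)^3. \]
As $n^2\rho^3\le nd/9$, this gives $\lambda=\Omega(k^{1/3})$.

Next, some $u\in\scr S$ has a set $\scr T$ of $t\ge0.88d$ neighbors in $\scr S$. The Cauchy--Schwarz inequality for $R$ yields
\[ \tfrac49t^2\le(e_u^\top R\1_{\scr T})^2\le R_{uu}\1_{\scr T}^\top R\1_{\scr T}\le20\lambda(20\lambda t+\rho t^2). \]
Since $\rho\le k/n$, we obtain $\lambda=\Omega(\min\{\sqrt k,n/k\})$. The larger of the two bounds is $\Omega(\Phi(n,k))$.
\hfill$\qed$

\section{Conclusion}

Once the average degree is much larger than $n^{2/3}$, every edge budget admits a topology whose loss is of smaller order than the Ramanujan bound, and which also has minimal Laplacian energy and maximum vertex and edge connectivity. From a sufficiently large constant degree up to $n^{4/5-\varepsilon}$, the loss obtained is within a constant factor of the best possible among all graphs.

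Several questions are not settled here. Between degrees $n^{4/5}$ and $n/3$ our upper and lower bounds do not match, and we do not know whether a loss of $O(n^{1/2-c})$ with a fixed $c>0$ is possible at every constant density. The results concern orders of magnitude, so they do not replace bounds with explicit constants for small networks or bounded degrees. Finally, Step 2 of Algorithm 1 rests on an existence theorem, and no running time is claimed. An efficient implementation is a direction for future work.

\begin{thebibliography}{99}

\bibitem{Fiedler} M. Fiedler. Algebraic connectivity of graphs. {\em Czechoslovak Math. J.}, 23:298--305, 1973.

\bibitem{OM} R. Olfati-Saber and R.M. Murray. Consensus problems in networks of agents with switching topology and time-delays. {\em IEEE Trans. Automat. Control}, 49:1520--1533, 2004.

\bibitem{Ogiwara} K. Ogiwara, T. Fukami, and N. Takahashi. Maximizing algebraic connectivity in the space of graphs with a fixed number of vertices and edges. {\em IEEE Trans. Control Netw. Syst.}, 4:359--368, 2017.

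\bibitem{CJKR} S.M. Cioab\u{a}, A. Jayarajan, M. Rajesh Kannan, and R. Roy. Maximizing the algebraic connectivity of graphs of given order and size: a proof of a conjecture of Kolokolnikov. arXiv:2608.09879, 2026.

\bibitem{ZGL} Z. Zhu, M. Gamarra, and J. Liu. Toward maximizing algebraic connectivity via density-dependent backbone construction and reinforcement learning completion. arXiv:2610.12697, 2026.

\bibitem{LuLiu} S. Lu and J. Liu. Fast consensus topology design via minimizing Laplacian energy. arXiv:2403.15745, 2024.

\bibitem{Harary} F. Harary. The maximum connectivity of a graph. {\em Proc. Natl. Acad. Sci. USA}, 48:1142--1146, 1962.

\bibitem{MSS} A.W. Marcus, D.A. Spielman, and N. Srivastava. Interlacing families IV: Bipartite Ramanujan graphs of all sizes. {\em SIAM J. Comput.}, 47:2488--2509, 2018.

\bibitem{HMY} J. Huang, T. McKenzie, and H.-T. Yau. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263, 2024.

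\bibitem{OpenAI} OpenAI. Deterministic nonbipartite Ramanujan graphs in every fixed degree. Preprint, \url{github.com/openai/math}, 2026.

\bibitem{CM} G. Cohen and G. Maor. Quantitative results on super-Ramanujan graphs. ECCC Report TR26-163, 2026.

\bibitem{TY} K. Tikhomirov and P. Youssef. The spectral gap of dense random regular graphs. {\em Ann. Probab.}, 47:362--419, 2019.

\bibitem{He} Y. He. Spectral gap and edge universality of dense random regular graphs. {\em Comm. Math. Phys.}, 405, 2024.

\bibitem{Balla} I. Balla. Equiangular lines via matrix projection. arXiv:2110.15842, 2021.

\bibitem{Ihringer} F. Ihringer. Approximately strongly regular graphs. {\em Discrete Math.}, 346:113299, 2023.

\bibitem{RST} E. R\"aty, B. Sudakov, and I. Tomon. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070, 2023.

\bibitem{Zhang} S. Zhang. An Alon--Boppana-type bound for very dense graphs, with applications to max-cut. arXiv:2507.10037, 2025.

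\bibitem{BRST} I. Balla, E. R\"aty, B. Sudakov, and I. Tomon. Note on the second eigenvalue of regular graphs. arXiv:2311.07629, 2023.

\bibitem{KLS} R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. {\em Adv. Math.}, 375, 2020.

\bibitem{Alon} N. Alon. Explicit expanders of every degree and size. {\em Combinatorica}, 41:447--463, 2021.

\bibitem{FJMPW} M. Fickus, J. Jasper, D.G. Mixon, J.D. Peterson, and C.E. Watson. Polyphase equiangular tight frames and abelian generalized quadrangles. {\em Appl. Comput. Harmon. Anal.}, 47, 2019. arXiv:1604.07488.

\bibitem{RV} M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. {\em J. ACM}, 54(4), 2007.

\bibitem{BT} J. Bourgain and L. Tzafriri. Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis. {\em Israel J. Math.}, 57:137--224, 1987.

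\bibitem{LT} M. Ledoux and M. Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{Pisier} G. Pisier. Grothendieck's theorem, past and present. {\em Bull. Amer. Math. Soc.}, 49:237--323, 2012.

\bibitem{TV} T. Tao and V. Vu. {\em Additive Combinatorics}. Cambridge University Press, 2006.

\bibitem{MV} H.L. Montgomery and R.C. Vaughan. {\em Multiplicative Number Theory I: Classical Theory}. Cambridge University Press, 2007.

\bibitem{HI} M.N. Huxley and H. Iwaniec. Bombieri's theorem in short intervals. {\em Mathematika}, 22:188--194, 1975.

\bibitem{PPS} A. Perelli, J. Pintz, and S. Salerno. Bombieri's theorem in short intervals. {\em Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 11:529--539, 1984.

\bibitem{Denniston} R.H.F. Denniston. Some maximal arcs in finite projective planes. {\em J. Combin. Theory}, 6:317--319, 1969.

\bibitem{Mathon} R. Mathon. New maximal arcs in Desarguesian planes. {\em J. Combin. Theory Ser. A}, 97:353--368, 2002.

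\bibitem{Valiant} L.G. Valiant. Completeness classes in algebra. In {\em Proc. 11th ACM Symposium on Theory of Computing}, pages 249--261, 1979.

\end{thebibliography}

\end{document}
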